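# Stable Lévy Limits for SGD: Heavy Tails from Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A large body of theory models stochastic gradient descent (SGD) as a process driven by stable Lévy noise. For neural networks this model is a postulate. Mini-batch noise on a finite dataset is locally bounded, and stable limits have been derived from light-tailed data only for essentially linear recursions.

We prove a stable functional limit theorem for SGD on smooth nonconvex networks near a manifold of interpolating solutions. The step size and batch size are fixed, the weight decay per step is $\varepsilon\to0$, and the labels carry bounded noise of size $\sigma=\varepsilon^{1/p}$ with $1<p<2$. The starting point is the stochastic self-stabilization of Liao, Kolomvaki and Kyrillidis (2026), in which a cubic force proportional to the variance of the oscillations balances progressive sharpening. Here that balance is reached only when rare spikes carry the variance. At the resulting edge, on a clock that counts spikes, the accumulated gradient noise converges to a symmetric $p$-stable Lévy process. The deviation of the weights from their deterministic path converges to a $p/2$-stable one. We identify the clock and obtain the distribution of the distance to the edge in closed form. For normalized networks the limit theorem needs no assumption of progressive sharpening.

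## 1 Introduction

**Motivation.** Şimşekli et al. (2019) reported heavy tails in the gradient noise of deep networks. They proposed replacing the Brownian motion in diffusion models of SGD by a symmetric stable Lévy process. Heavy-tailed noise has since been used to explain escape from sharp minima (Nguyen et al., 2019; Wang et al., 2022) and generalization (Şimşekli et al., 2020). These works assume the heavy tails. At fixed weights, however, mini-batch noise is bounded, and for large batches it is measured to be close to Gaussian (Panigrahi et al., 2019).

**Problem Statement.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) traced heavy tails to multiplicative noise. For Gaussian linear regression with the step size in a suitable interval, the former also obtain stable limits for sums of iterates. They note that the nonconvex case is not understood outside special cases. A network differs from linear regression in two ways: its fluctuations leave the linear regime, and each large fluctuation changes the curvature that produced it. We ask:

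> *Does SGD on a nonconvex network, with finite data and bounded noise, have a stable Lévy scaling limit? If so, what selects the index?*

**Main Contributions.** We answer both questions for weakly regularized SGD near interpolation.

1. **Selection of the Index (Section 3).** The self-stabilization balance selects $p=\log\varepsilon/\log\sigma$. The architecture, step size and batch size determine where the edge lies, but not the index.
2. **Stable Limit Theorem (Section 4.1).** Gradient noise, weight displacement and cumulative loss converge jointly to a Lévy process whose components are stable with indices $p$, $p/2$ and $p/2$.
3. **Closed-Form Law of the Gap (Section 4.2).** In real time the Lévy process is observed at first-passage times. The distance to the edge follows an explicit generalized arcsine law.
4. **Verification for Normalized Networks (Section 5).** For scale-invariant networks, the hypotheses of the limit theorem reduce to conditions at the initial point.

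The results hold in fixed dimension and describe a window of order $h/\varepsilon$ steps around the first contact with the edge, where $h\to0$ slowly.

## 2 Preliminaries

**Setup.** Let $r_1,\dots,r_n$ be the residuals of a network with weights $\theta\in\mathbb R^d$. Put $L=\frac1{2n}\sum_i r_i^2$ and $L_B=\frac1{2b}\sum_{i\in B}r_i^2$. Fix $\eta>0$, a batch size $1\le b<n$, and $p\in(1,2)$. We study

$$\theta_{t+1}=(1-\varepsilon)\theta_t-\eta g_t,\qquad g_t=\frac1b\sum_{i\in B_t}\big(r_i(\theta_t)+\sigma\xi_{t,i}\big)\nabla r_i(\theta_t),\qquad \sigma=\varepsilon^{1/p}.\tag{1}$$

The batches $B_t$ are uniform subsets of size $b$, the $\xi_{t,i}$ are uniform signs, and all are independent. The gradient noise is $\zeta_t=g_t-\nabla L(\theta_t)$. Note that $\sigma^2\ll\varepsilon\ll\sigma$. Constants $c,C>0$ may change between occurrences and never depend on $\varepsilon$.

**The reference trajectory.** Let $\mathcal M=\{L=0\}$ and $\theta_0\in\mathcal M$. Assumption 1 below makes $\mathcal M$ a manifold of codimension $k$ in the region of interest. Write $\mathsf T_y$ for the projection onto its tangent space at $y$. The reference trajectory solves

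$$\dot\theta^\dagger=-\mathsf T_{\theta^\dagger}\theta^\dagger,\qquad\theta^\dagger(0)=\theta_0.$$

Near it, choose a smooth orthonormal frame $F(y)\in\mathbb R^{d\times k}$ of the normal space. Write $\theta_t=y_t+F(y_t)x_t$, where $y_t$ is the nearest point of $\mathcal M$. Define

$$a_i=F^\top\nabla r_i,\qquad H_B=\frac1b\sum_{i\in B}a_ia_i^\top,\qquad H=\mathbb E H_B,\qquad A_B=I-\eta H_B,$$

and the cubic force $\Gamma_B(y)[x]=-\frac\eta2\mathsf T_y\nabla^3L_B(y)[Fx,Fx]$.

**Lemma 1 (One-Step Expansion).** *With $n_t=\frac1b\sum_{i\in B_t}\xi_{t,i}a_i(y_t)$, uniformly near the reference trajectory,*

$$x_{t+1}=A_{B_t}(y_t)x_t-\eta\sigma n_t+O(|x_t|^2+\varepsilon),\tag{2}$$

$$y_{t+1}=y_t-\varepsilon\mathsf T_{y_t}y_t+\Gamma_{B_t}(y_t)[x_t]+O(|x_t|^3+\sigma|x_t|+\sigma^2),\tag{3}$$

$$\zeta_t=F(H_{B_t}-H)x_t+O(|x_t|^2+\sigma),\qquad L(\theta_t)=\tfrac12x_t^\top Hx_t+O(|x_t|^3).\tag{4}$$

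The proof is in Appendix A.

**Moment exponents.** Let $\Pi_m(y)=A_{B_{m-1}}(y)\cdots A_{B_0}(y)$, with $\Pi_0=I$, and set

$$\Lambda_q(y)=\lim_{m\to\infty}\frac1m\log\mathbb E\|\Pi_m(y)\|^q,\qquad \Lambda=\Lambda_p.$$

The limit exists by submultiplicativity and does not depend on the frame. The condition $\Lambda_2<0$ is mean-square stability. We call $\{\Lambda=0\}$ the *edge*.

**Background: stochastic self-stabilization.** Damian et al. (2023) showed that oscillations of gradient descent reduce the sharpness through the cubic term of the loss. Liao et al. (2026) observed that gradient noise adds variance to these oscillations. The second moment needed to offset progressive sharpening is then reached below the instability threshold. Equation (3) contains the same competition, between a drive of size $\varepsilon$ and a force of size $|x_t|^2$.

## 3 The Four Stages of the Heavy-Tailed Edge

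This section is heuristic, and no proof depends on it.

*Stage 1: Progressive Sharpening.* While $x_t$ is small, $y_t$ follows the reference trajectory and (2) is a random affine recursion. Kesten's theory suggests $\Pr(|x_t|>s)\approx(\sigma/s)^{a}$ for $\sigma\ll s\ll1$, where $a>0$ solves $\Lambda_a(y_t)=0$.

*Stage 2: Variance Balance.* Cutting this tail off at $s\approx1$ gives $\mathbb E|x_t|^2\approx\sigma^{\min(2,a)}$. The drive is $\varepsilon=\sigma^p$. The cubic force is therefore too weak until $a$ has fallen to $p$, and SGD passes through the mean-square threshold.

*Stage 3: Self-Stabilization by Spikes.* At $a=p<2$, rare spikes carry the second moment. A spike of height $s$ adds about $s$ to the accumulated noise and moves $y_t$ by about $s^2$. This gives the indices $p$ and $p/2$.

*Stage 4: Waiting.* A displacement of size $h$ into the stable region multiplies the spike rate by about $\sigma^{ch}$. Spikes then stop until the drive returns the weights to the edge.

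## 4 Main Theoretical Results

**Assumption 1 (Interpolating Manifold).** The reference trajectory exists on $[0,\tau_*+c]$. Near it, the $r_i$ are smooth and $\mathcal M$ is a smooth manifold of codimension $k\ge2$ whose normal space is spanned by the $\nabla r_i$.

**Assumption 2 (Reaching the Edge).** We have $\tau_*>0$, $\Lambda(\theta^\dagger(\tau))<0$ for $0\le\tau<\tau_*$, and $\Lambda(y_*)=0$ at $y_*=\theta^\dagger(\tau_*)$.

**Assumption 3 (Non-Degeneracy).** At $y_*$:

1. the $A_B$ are irreducible, meaning that they have no common invariant subspace other than $\{0\}$ and $\mathbb R^k$;
2. the largest eigenvalue of each $H_B$ is simple;
3. no two eigenvalues of any one $A_B$, equal or distinct, sum to zero. In particular, each $A_B$ is invertible.

Since $b<n$, the $H_B$ span the same space as the $a_ia_i^\top$. Irreducibility thus says that the nonzero sample gradients cannot be split into two mutually orthogonal groups. From now on, matrices written without an argument are evaluated at $y_*$.

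**Lemma 2 (The Edge Has a Normal).** *Under Assumptions 1–3, $\Lambda:\mathcal M\to\mathbb R$ is differentiable at $y_*$.*

The proof is in Appendix B. Write $\nabla\Lambda$ for the gradient at $y_*$, and $w=\dot\theta^\dagger(\tau_*)$.

**Assumption 4 (Progressive Sharpening).** $\alpha:=\langle\nabla\Lambda,w\rangle>0$.

### 4.1 Stable Limit Theorem

**Definition (Predicted Spike).** For $v\in\mathbb R^k$, let $\hat x_m=\Pi_mv$ and

$$\Xi(v)=(\Xi^N,\Xi^Z,\Xi^Q)(v)=\sum_{m\ge0}\Big(F(H_{B_m}-H)\hat x_m,\ \ \Gamma_{B_m}[\hat x_m],\ \ \tfrac12\hat x_m^\top H\hat x_m\Big).$$

These are the total noise, displacement and loss produced by a linearized spike that starts at $v$.

**Lemma 3 (Law of a Spike).** *Under Assumptions 1–3, the series converges almost surely. There are a function $V_p$, which is the $p$-th power of a norm, and a Lévy process $(N_\ell,Z_\ell,Q_\ell)_{\ell\ge0}$ with characteristic function $e^{-\ell\psi(\omega)}$, such that*

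$$\lim_{R\downarrow0}R^{-p}\big(1-\mathbb Ee^{i\langle\omega,\Xi(Rv)\rangle}\big)=\psi(\omega)V_p(v)\tag{5}$$

*locally uniformly in $v$. The process $N$ is nonzero and symmetric $p$-stable. The process $Z$ is strictly $p/2$-stable, possibly zero, and tangent to $\mathcal M$ at $y_*$. The process $Q$ is a nonzero $p/2$-stable subordinator.*

The proof is in Appendix C. Let $X_\ell=-\langle\nabla\Lambda,Z_\ell\rangle$ be the stabilizing component of $Z$. Fix any window size $h=h(\varepsilon)$ with

$$h\to0,\qquad h\ge(\log1/\varepsilon)^{-1/2}.\tag{6}$$

**Theorem 4 (Stable Limit).** *Under Assumptions 1–4, there is a nondecreasing family of stopping times $t(\ell)$, $\ell\ge0$, such that as $\varepsilon\to0$,*

$$\Bigg(\frac1{\sqrt h}\sum_{t<t(\ell)}\zeta_t,\ \ \frac{\theta_{t(\ell)}-\theta^\dagger(\varepsilon t(\ell))}{h},\ \ \frac1h\sum_{t<t(\ell)}L(\theta_t)\Bigg)_{\ell\ge0}\Longrightarrow(N,Z,Q)$$

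*in the Skorokhod $J_1$ topology. Jointly with this, in finite-dimensional distributions,*

$$\frac{\varepsilon t(\ell)-\tau_*}{h}\Longrightarrow\frac1\alpha\sup_{\ell'\le\ell}X_{\ell'}.\tag{7}$$

Appendix D gives the proof and defines the clock $\ell$ as a weighted count of spikes.

The first component is the symmetric stable noise that the Lévy model postulates, here derived from (1). The theorem also departs from that model in two ways. The $p$-stable noise is normal to $\mathcal M$ and leaves no displacement at its own scale $\sqrt h$; the lasting motion comes from the cubic force and has half the index. Moreover, by (7), the process does not run at constant speed in real time.

### 4.2 Derivation of the Gap Law

To return to real time, we need spikes to be able to move the weights toward stability.

**Assumption 5 (Self-Stabilization).** $\rho:=\Pr(X_1>0)>0$.

**Theorem 5 (Real-Time Limit and Gap Law).** *Let Assumptions 1–5 hold. For $T>0$, put $t=\lfloor(\tau_*+hT)/\varepsilon\rfloor$ and $\ell(T)=\inf\{\ell:X_\ell>\alpha T\}$. Jointly for finitely many $T$,*

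$$\Bigg(\frac1{\sqrt h}\sum_{s<t}\zeta_s,\ \ \frac{\theta_t-y_*}{h},\ \ \frac1h\sum_{s<t}L(\theta_s)\Bigg)\Longrightarrow\big(N_{\ell(T)},\ Tw+Z_{\ell(T)},\ Q_{\ell(T)}\big).$$

*The normalized gap $-\Lambda(y_t)/(\alpha hT)$ converges in law to the density*

$$\frac{\sin\pi\gamma}{\pi}\,\frac1{z^\gamma(1+z)},\qquad z>0,\qquad\gamma=\frac{\rho p}2.\tag{8}$$

The proof is in Appendix E. In the regime of Liao et al., the balance determines a mean sharpness gap. Here the limiting gap is random and has infinite mean.

## 5 Verification for Normalized Networks

A network is *scale-invariant* if $r_i(a\theta)=r_i(\theta)$ for all $a>0$. Let $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$ denote the sharpness.

**Proposition 6.** *Consider a scale-invariant network that satisfies the manifold conditions of Assumption 1 near $\theta_0$. Suppose that at $\theta_0$ we have $\Lambda_2<0$, the $A_B$ are irreducible, and the largest eigenvalues of the $H_B$ are simple and not all equal. Then for all but finitely many $p\in(1,2)$:*

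1. *Assumptions 1–4 hold, and $\langle y_*,Z\rangle$ is a nonzero stable subordinator.*
2. *Suppose also that, on $\mathcal M$ near $y_*$, the Gram matrix of the $\nabla r_i(y)$ depends only on $|y|$. Then Assumption 5 holds with $\rho=1$. With $t$ as in Theorem 5, the ratio*
$$\frac{S(y_*)-S(\theta_t)}{2hT\,S(y_*)}$$
*converges in law to (8), with $\gamma=p/2=\log\varepsilon/\log\sigma^2$.*

The proof is in Appendix E. The extra condition in part 2 holds for any architecture whose interpolating direction is isolated. It also holds for the overparameterized normalized linear model $r_i=\langle z_i,\theta\rangle/|\theta|-c_i$, whose Gram matrix on $\mathcal M$ is $(\langle z_i,z_j\rangle-c_ic_j)/|\theta|^2$. In these cases the limit law contains no constant from the landscape.

## 6 Related Work

**Heavy Tails in SGD.** The stable limit of Gürbüzbalaban et al. (2021, Corollary 11) concerns sums of iterates in linear regression. Hodgkinson and Mahoney (2021) bound the tails of more general recursions through their growth at infinity. Mori et al. (2022) and Jiao and Keller-Ressel (2024) obtain power laws in diffusion models. The closest nonlinear result is by Gess and Heydecker (2026). For a univariate two-layer network, they show that the probability of a large spike is polynomial, with exponent given by a moment equation, and that spikes are the main way curvature decreases. Theorem 4 treats general smooth networks, accounts for the feedback between successive spikes, and identifies the limiting process.

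**Edge of Stability and Normalization.** Cohen et al. (2021) documented the edge of stability. The cubic feedback is due to Damian et al. (2023), and its interaction with noise variance to Liao et al. (2026), who do not consider heavy tails. Wu et al. (2018) study mean-square stability, and Chemnitz and Engel (2024) study Lyapunov exponents. Lobacheva et al. (2021) observe recurrent spikes in normalized networks with weight decay. Lyu et al. (2022) analyze how weight decay drives full-batch training of such networks to the edge. For vanishing step size, Li et al. (2022) obtain continuous limits along $\mathcal M$.

**Products of Random Matrices.** The linear theory originates with Kesten (1973) and Goldie (1991). Lemma 10 is a version of the renewal theorems of Kesten (1974) and Guivarc'h and Le Page (2016). We prove the form we need by the classical Choquet–Deny maximum argument, as in Feller (1971). The function $V_p$ is the $p$-th power of an extremal norm in the sense of Protasov (1997), and the supermultiplicativity argument follows Feng (2009). The law (8) is the Dynkin–Lamperti overshoot law.

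## 7 Conclusion

Stable Lévy processes arise from bounded noise in nonconvex SGD, and the self-stabilization balance selects their index. The gradient noise has index $p$, the weights have index $p/2$, and progressive sharpening sets the clock. We have not treated spikes of order one, which depend on the global landscape, or values of $p$ outside $(1,2)$. The theorems give no convergence rate, and (6) suggests that the limit is approached slowly.

## Appendix A. Taylor Expansion Details

*Proof of Lemma 1.* At $\theta=y+Fx$ we have $r_i=a_i^\top x+O(|x|^2)$ and $\nabla r_i=Fa_i+O(|x|)$. This gives (4), and shows that the step has size $O(|x|+\sigma)$. The coordinate map $\theta\mapsto x$ has derivative $F^\top$ on $\mathcal M$. Expanding it and using $\sigma^2\le\varepsilon$ gives (2).

Split $\theta_{t+1}-y$ into a tangent part $z$ and a normal part $z'$, where $|z'|=O(|x|+\sigma)$. Since $\mathsf T_yF=0$ and $\mathsf T_y\nabla^2L_B(y)=0$,

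$$z=-\varepsilon\mathsf T_yy+\Gamma_B(y)[x]+O(|x|^3+\sigma|x|).$$

The nearest-point projection maps $y+z'$ to $y$ and has derivative $\mathsf T_y$ at $y$. Hence $y_{t+1}=y+z+O(|z|(|z|+|z'|))$. Using $\varepsilon\le\sigma$ gives (3). ∎

## Appendix B. The Linearized Dynamics at the Edge

A *word* is a finite product of the matrices $A_B$. The transpose of a word is a word. Put $\mathcal P_y\phi(v)=\mathbb E\phi(A_B(y)v)$ and $\mathcal P=\mathcal P_{y_*}$. A function is *harmonic* if $\mathcal P\phi=\phi$, and *$q$-homogeneous* if $\phi(av)=a^q\phi(v)$ for $a\ge0$. If $q\ge1$ and such a $\phi$ is Lipschitz on the unit sphere, then

$$|\phi(v)-\phi(v')|\le C\max(|v|,|v'|)^{q-1}|v-v'|.\tag{9}$$

**Lemma 7 (Moment Functions).** *Suppose that the $A_B$ are irreducible, are not all isometries, and satisfy $\Lambda_p=0$.*

*(a) Some $A_B$, denoted $A_\circ$, has smallest eigenvalue $-\lambda<-1$, with unit eigenvector $u$. For every $v$ and $M\ge k$, some word $W$ of length $M$ has $|Wv|\ge c\lambda^M|v|$.*

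*(b) We have $\sup_m\mathbb E\|\Pi_m\|^p<\infty$. There is a harmonic $C^1$ function $V_p$ that is the $p$-th power of a norm.*

*(c) We have $\Lambda_q<0$ for $0<q<p$. There are functions $V_1,V_2$, homogeneous of degrees $1$ and $2$ and positive and Lipschitz on the sphere, with*

$$\mathcal PV_1\le V_1-c|v|,\qquad\mathcal PV_2\ge V_2+c|v|^2.$$

Assumptions 2 and 3 imply these hypotheses, because a symmetric isometry without opposite eigenvalues is $\pm I$.

*Proof.* By irreducibility, the images of any $v\ne0$ under words of length less than $k$ span $\mathbb R^k$. Compactness gives, for every matrix $G$,

$$\max_{\operatorname{length}(W)<k}|GWv|\ge c\|G\||v|.\tag{10}$$

(a) Suppose that all $A_B$ are contractions. The vectors whose norm is preserved by every word of length $m$ form a subspace, decreasing in $m$. The intersection is invariant and proper, so it is zero. Hence $\mathbb E|\Pi_mv|^p\le(1-c)|v|^p$ for some $m$, which contradicts $\Lambda_p=0$.

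So some $A_B$ has norm greater than one. Since $A_B\preceq I$, it has an eigenvalue below $-1$. Apply (10) with $G=uu^\top$, and then apply a power of $A_\circ$.

(b) Let $\beta_m=\mathbb E\|\Pi_m\|^p$. By (10) and the boundedness of the $A_B$,

$$c\beta_m|v|^p\le\sum_{j<k}\mathbb E|\Pi_{m+j}v|^p\le C\,\mathbb E|\Pi_mv|^p.$$

Conditioning on the first $m'$ factors and using their top singular vector gives $\beta_{m+m'}\ge c\beta_m\beta_{m'}$. Together with submultiplicativity, this yields

$$\sup_m\tfrac1m\log(c\beta_m)=\Lambda_p=\inf_m\tfrac1m\log\beta_m.\tag{11}$$

Thus $1\le\beta_m\le C$, and $\mathbb E|\Pi_mv|^p\asymp|v|^p$ uniformly in $m$. The gradients of these functions are uniformly $(p-1)$-Hölder. A subsequence of their Cesàro means therefore converges locally in $C^1$. The limit $V_p$ is harmonic. Its $p$-th root is a limit of $L^p$ norms and is positive, so it is a norm.

(c) Let $Y=V_p(\Pi_Mv)/V_p(v)$, so $\mathbb EY=1$. By (a), for large $M$ and every $v\neq0$, we have $Y\ge2$ with positive probability. Strict Jensen and compactness give $\sup_v\mathbb EY^{q/p}<1$ for $q<p$, and $\inf_v\mathbb EY^{2/p}>1$. The first bound gives $\Lambda_q<0$. For $q=1,2$, take $V_q=\sum_{m<M}\mathcal P^m(V_p^{q/p})$ and telescope. ∎

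**Lemma 8 (Uniqueness and Aperiodicity).** *Under Assumptions 1–3:*

*(a) Every continuous $p$-homogeneous harmonic function is a multiple of $V_p$.*

*(b) For continuous $p$-homogeneous $\phi$, the means $\frac1M\sum_{m<M}\mathcal P^m\phi$ converge uniformly on the sphere to $\nu(\phi)V_p$. Here $\nu$ is a positive linear functional with $\nu\mathcal P=\nu$. If $\phi\ge0$ and $\phi(u)>0$, then $\nu(\phi)>0$.*

*(c) The numbers $\|W\|^2$, over all words $W$, generate a dense subgroup of $(0,\infty)$.*

*Proof.* The dominant eigenvalue $-\lambda$ of $A_\circ$ is simple and negative. For $v\ne0$, choose a word $W$ with $\langle u,Wv\rangle\ne0$. Then the directions of $A_\circ^mWv$ accumulate at $u$.

(a) Let $a=\max\phi/V_p$. The zero set of the nonnegative harmonic function $aV_p-\phi$ is a nontrivial closed cone, invariant under all words. It therefore contains $u$. The minimum of $\phi/V_p$ is attained at $u$ for the same reason, so the ratio is constant.

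(b) By Lemma 7(b), $\mathcal P$ is power-bounded on these functions. By (9) and approximation with Lipschitz functions, $(\mathcal P^m\phi)$ is equicontinuous on the sphere. The mean ergodic theorem gives convergence of the means, and (a) identifies the limit. If $\phi\ge0$ and $\phi(u)>0$, then each $v\ne0$ has $\mathcal P^m\phi(v)>0$ for some $m$. By compactness, a finite sum of the $\mathcal P^m\phi$ dominates $cV_p$. Apply $\nu$.

(c) Suppose that the group is discrete. It contains $\|A_\circ^mA_B\|^2/\lambda^{2m}$, which converges to $|A_Bu|^2>0$ and so eventually equals it. Let $z$ be the component of $A_B^2u$ orthogonal to $u$. Testing the operator norm on $A_Bu$ gives

$$\lambda^{-2m}\|A_\circ^mA_B\|^2\ge|A_Bu|^2+\lambda^{-2m}|A_\circ^mz|^2/|A_Bu|^2.$$

Hence $z=0$. Since $A_B$ has no opposite eigenvalues, $u$ is an eigenvector of $A_B$. This holds for every $B$, which contradicts irreducibility. ∎

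Call $V(y,v)$ a *test function* if it is $p$-homogeneous in $v$ and, for $|v|=1$, is jointly Lipschitz and bounded between positive constants. In $\mathcal P_yV$, the first argument of $V$ is held at $y$.

**Lemma 9 (Test Functions Near the Edge).** *Under Assumptions 1–3, there is a tangent vector $\nabla\Lambda$ with the following property. For every $\kappa>0$, some test function satisfies, for all $y\in\mathcal M$ near $y_*$ and all $v\ne0$,*

$$\Big|\frac{\mathcal P_yV}{V}-1-\langle\nabla\Lambda,y-y_*\rangle\Big|\le\kappa|y-y_*|.\tag{12}$$

*Proof.* Let $z=\mathsf T_{y_*}(y-y_*)$ and write $A_B(y)=A_B+A_B'[z]+O(|z|^2)$. Define

$$\phi_z(v)=\mathbb E\langle\nabla V_p(A_Bv),A_B'[z]v\rangle,\qquad\langle\nabla\Lambda,z\rangle=\nu(\phi_z).\tag{13}$$

The difference between $\phi_z$ and any of its Cesàro means lies in the range of $I-\mathcal P$. Apply Lemma 8(b) to a basis of tangent vectors, and then smooth on the sphere. This gives $p$-homogeneous functions $\chi_z$, smooth on the sphere and linear in $z$, with

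$$|\phi_z-\nu(\phi_z)V_p-(I-\mathcal P)\chi_z|\le\tfrac\kappa2|z|V_p.$$

Take $V=V_p+\chi_z$. Since $V_p$ is $C^1$, we have $\mathcal P_yV=V_p+\phi_z+\mathcal P\chi_z+o(|z|)$ uniformly on the sphere. This gives (12). ∎

*Proof of Lemma 2.* Iterate (12) at fixed $y$. Since $V\asymp|v|^p$, we obtain $|\Lambda(y)-\langle\nabla\Lambda,y-y_*\rangle|\le2\kappa|y-y_*|$ near $y_*$. Here $\kappa$ is arbitrary. ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal G=\sum_{m\ge0}\mathcal P^m$. The inequality for $V_1$ and the martingale $V_p(\Pi_mv)$ give

$$\mathbb E\sum_m|\Pi_mv|\le C|v|,\qquad\Pr\big(\sup_m|\Pi_mv|\ge a\big)\le C(|v|/a)^p.\tag{14}$$

In particular, $\Xi(v)$ converges almost surely. Let $J$ count the visits of $\Pi_mv$ to the shell $\{a\le|\cdot|\le2a\}$. From a starting point in the shell, $\mathbb EJ\le C$ by (14). The strong Markov property then gives, from any $v$,

$$\mathbb EJ+\mathbb EJ^2\le C\min\{1,(|v|/a)^p\}.\tag{15}$$

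**Lemma 10 (Renewal).** *Let $\phi$ be continuous with $|\phi(v)|\le C\min(|v|^2,1)$. As $R\downarrow0$, the function $R^{-p}\mathcal G\phi(Rv)$ converges locally uniformly to a multiple of $V_p(v)$.*

*Proof.* By (15), the dyadic shell at scale $a$ contributes at most $C|v|^p\min(a^2,1)a^{-p}$. These bounds are summable. It therefore suffices to treat real Lipschitz $\phi$ with compact support away from zero. Put $\Phi^R(v)=R^{-p}\mathcal G\phi(Rv)$, so that $|\Phi^R(v)|\le C|v|^p$.

*Part A: Compactness.* Let $|v|,|v'|\le2$ and $|v-v'|=\kappa\le1$. By (14), the event $\sup_m|\Pi_mR(v-v')|>\sqrt\kappa$ has probability at most $CR^p\kappa^{p/2}$. Off this event, each visit of either trajectory to the support of $\phi$ contributes at most $C\sqrt\kappa$ to the difference of the two sums. On it, use Cauchy–Schwarz and (15). For every $R>0$ we get

$$|\Phi^R(v)-\Phi^R(v')|\le C(\kappa^{1/2}+\kappa^{p/4}).\tag{16}$$

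Subsequential limits as $R\downarrow0$ therefore exist. They are harmonic, because $(I-\mathcal P)\Phi^R=R^{-p}\phi(R\,\cdot)$ eventually vanishes on each bounded set.

*Part B: Homogeneity.* Write $\Phi_a(v)=a^{-p}\Phi(av)$. Let $\mathcal C$ be the set of harmonic $\Phi$ such that $|\Phi|\le C|v|^p$ and every $\Phi_a$ satisfies (16). It is compact under locally uniform convergence, is invariant under rescaling and negation, and contains the limits from Part A.

Fix a word $W$, and let $G=W^\top W$ and $a=\|W\|^2$. The supremum $\beta$ of $(\Phi_a-\Phi)(v)/V_p(v)$ over $\Phi\in\mathcal C$ and $v\ne0$ is attained, say at $(\Phi,v_0)$. The nonnegative harmonic function $\beta V_p-\Phi_a+\Phi$ then vanishes on the orbit of $v_0$. By irreducibility, some $v_1$ in this orbit has a nonzero projection $v_\infty$ onto the top eigenspace of $G$. With $f=\Phi/V_p$,

$$f(aG^mv_1)-f(G^mv_1)=\beta\qquad\text{for all }m.$$

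Both $aG^mv_1$ and $G^{m+1}v_1$ equal $a^{m+1}(v_\infty+o(1))$. By (16), $f(G^{m+1}v_1)-f(G^mv_1)\to\beta$. Since $f$ is bounded, $\beta=0$.

By invariance under negation, $\Phi_a=\Phi$ throughout $\mathcal C$. Lemma 8(c) and continuity show that every $\Phi\in\mathcal C$ is $p$-homogeneous. By Lemma 8(a), it equals $c_\Phi V_p$ for some constant $c_\Phi$.

*Part C: The constant.* Regard $\nu$ as a probability measure on $\{V_p=1\}$ and define a measure $\mathfrak m$ by

$$\mathfrak m(f)=\int\!\!\int_0^\infty f(az)\,a^{-p-1}\,da\,\nu(dz).$$

The inner integral is $p$-homogeneous in $z$ and commutes with $\mathcal P$, so $\mathfrak m\mathcal P=\mathfrak m$. Let $\chi_R=\mathbf 1\{V_p>R^p\}$. The function $\mathcal G\phi$ is bounded and $\mathfrak m(\chi_R)<\infty$. For small $R$, invariance followed by rescaling gives

$$\mathfrak m(\phi)=\mathfrak m\big(\chi_R(I-\mathcal P)\mathcal G\phi\big)=\int\mathbb E\big[(\chi_1(A_Bv)-\chi_1(v))\,\Phi^R(A_Bv)\big]\,\mathfrak m(dv).$$

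The integrand is supported in a fixed compact shell. Along a convergent subsequence, the right side tends to $c_\Phi\mu$, where

$$\mu=\frac1p\int\mathbb E\big[V_p(A_Bz)\log V_p(A_Bz)\big]\,\nu(dz).$$

By Jensen's inequality, this last integrand is nonnegative, and it is positive in the direction $u$. Lemma 8(b) gives $\mu>0$. Thus $c_\Phi=\mathfrak m(\phi)/\mu$ for every subsequence. ∎

*Proof of Lemma 3.* Fix $\omega$ and let $f(v)=1-\mathbb Ee^{i\langle\omega,\Xi(v)\rangle}$. By (14), $f$ is continuous, $|f(v)|\le C\min(1,|v|)$, and $\mathcal P^mf\to0$. Let $\vartheta_B(v)$ be the pairing of $\omega$ with the first term of $\Xi(v)$. Conditioning on the first batch gives

$$(I-\mathcal P)f(v)=\mathbb E\big[(1-e^{i\vartheta_B(v)})(1-f(A_Bv))\big].$$

The part of $\vartheta_B$ that is linear in $v$ has mean zero, so the right side is $O(\min(|v|^2,1))$. Since $f=\mathcal G(I-\mathcal P)f$, Lemma 10 gives (5). The bounds are uniform for bounded $\omega$.

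The components of $\Xi$ have degrees $1,2,2$ in $v$, and $V_p$ is even. Hence

$$\psi(a\omega_1,a^2\omega_2,a^2\omega_3)=|a|^p\psi(\omega),\qquad a\in\mathbb R.\tag{17}$$

In particular, $\psi$ is continuous at zero. By Lévy's continuity theorem, sums of $\lfloor R^{-p}/V_p(v)\rfloor$ independent copies of $\Xi(Rv)$ converge to an infinitely divisible law with exponent $\psi$. Equation (17) gives the three indices and the symmetry of $N$. Since $\Xi^Q\ge0$, the process $Q$ is a subordinator.

It remains to show that $N$ and $Q$ are nonzero. Optional stopping for $V_p$ shows that $\Pi_mRv$ leaves the unit ball with probability at least $cR^p$. In that case $\Xi^Q\ge c$.

The exit point $v'$ lies in a compact shell, and $\Xi^N(v')$ is not constant. Indeed, its mean given the first batch is $F(H_B-H)v'$. If this vanished for every $B$, all the vectors $a_i\langle a_i,v'\rangle$ would coincide. As the $a_i$ span $\mathbb R^k$ and $k\ge2$, this would force $v'=0$. By compactness, $\sup_z\Pr(|\Xi^N(v')-z|\le c)\le1-c$ on the shell. Therefore $\Pr(|\Xi^N(Rv)|>c)\ge cR^p$.

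A sum of order $R^{-p}$ independent, identically distributed terms can tend to zero only if each exceeds a fixed $c$ in norm with probability $o(R^p)$. So neither limit is zero. ∎

## Appendix D. Complete Proof of the Stable Limit Theorem

The proof has four parts: drift estimates, the sum over spikes, the quiet phases, and the timing of spikes.

Call a quantity *negligible* if it is $O((\log1/\varepsilon)^{-m})$ for every $m$. By (6), $\sigma^{ch}$ is negligible for every $c>0$. A negligible quantity remains so after multiplication by powers of $1/h$ or $\log1/\varepsilon$. We write $\mathbb E_t$ for expectation given the past at time $t$.

Let $D_t=y_t-\theta^\dagger(\varepsilon t)$. By (3) and $\sigma|x|\le h|x|^2+\sigma^2/h$,

$$D_{t+1}-D_t=\Gamma_{B_t}(y_t)[x_t]+O\big(\varepsilon|D_t|+(|x_t|+h)|x_t|^2+\sigma^2/h\big).\tag{18}$$

The quantity $\sigma^2/(h\varepsilon)$ is negligible. While the iterate stays near the reference trajectory, Gronwall's inequality gives

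$$|D_t|\le C\sum_{s<t}|x_s|^2+\text{negligible}.\tag{19}$$

By (2), (9) and Lemma 7(c), there is a fixed neighborhood $\mathcal U$ of $y_*$ on which

$$\mathbb E_tV_2(x_{t+1})\ge V_2(x_t)+c|x_t|^2-C\sigma^2,\tag{20}$$

$$\mathbb E_tV_1(x_{t+1})\le(1-c)V_1(x_t)\quad\text{if }|x_t|>C_0\sigma,\tag{21}$$

where $C_0\ge1$ is a fixed constant.

### D.1 Drift Estimates on the Two Sides of the Edge

**Lemma 11.** *Fix a test function $V$ and $\kappa>0$. There is $c_1>0$ such that the following hold for small $\varepsilon$ and $|x_t|\le h^2$, with $Y_t=V(y_t,x_t)^{q/p}$.*

*(a) If $\mathcal P_{y_t}V\le(1-\kappa h)V$ and $q=p+c_1h$, then $\mathbb E_tY_{t+1}\le(1-\kappa h/4)Y_t+C\sigma^qh^{-2}$.*

*(b) If $\mathcal P_{y_t}V\ge(1+\kappa h)V$ and $q=p-c_1h$, then $\mathbb E_tY_{t+1}\ge(1+\kappa h/4)Y_t-C\sigma^qh^{-2}$.*

*Proof.* On bounded subsets of $[0,\infty)$, $|z^{q/p}-z|\le C|q-p|$. For small $c_1$, the linear step therefore changes $V^{q/p}$ in expectation by a factor at most $1-\kappa h/2$ in (a), and at least $1+\kappa h/2$ in (b). By (2), (3) and (9), the true step adds an error of at most

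$$C(|x_t|+\sigma)^{q-1}(|x_t|^2+\sigma)\le Ch^2|x_t|^q+C\sigma^qh^{-2}.$$

The last inequality follows by separating the cases $|x_t|\ge\sigma/h^2$ and $|x_t|<\sigma/h^2$. ∎

In case (a), suppose that the process starts with $|x|\le C_0\sigma$. Stop it after at most $C/\varepsilon$ steps, and no later than the first failure of the hypotheses. Summing the inequality and using $\sigma^q/\varepsilon=\sigma^{c_1h}$ shows that

$$\mathbb E\sum_{t\le\text{stop}}|x_t|^q\ \text{ is negligible}.\tag{22}$$

**Lemma 12 (Approach).** *Fix $\kappa>0$. Except with negligible probability, $\sum_{s\le t}|x_s|^2\le h^4$ and $|D_t|\le h^3$ for all $t\le(\tau_*-\kappa h)/\varepsilon$.*

*Proof.* Where $\Lambda(y)<0$, the function $\sum_{m<M}\mathcal P_y^m|\cdot|^p$ with large $M$ contracts by a fixed factor under $\mathcal P_{y'}$ for all $y'$ near $y$. Near $y_*$, use Lemma 9 with a small tolerance, together with $\alpha>0$. A partition of unity in $y$ combines these into one test function satisfying

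$$\mathcal P_{\theta^\dagger(\tau)}V\le\big(1-c(\tau_*-\tau)\big)V,\qquad0\le\tau\le\tau_*.$$

Stop when $|x_t|>h^2$, when $|D_t|>h^2$, or at the stated horizon. The ratio $\mathcal P_yV/V$ is Lipschitz in $y$, so Lemma 11(a) applies until then. By (22), Markov's inequality and (19), the claimed bounds hold up to and including the stopping time. It must therefore be the horizon. ∎

For fixed $R,\kappa>0$, define regions inside and outside the edge:

$$\mathcal I=\{y:|y-y_*|\le Rh,\ \langle\nabla\Lambda,y-y_*\rangle\le-\kappa h\},$$

$$\mathcal O=\{y:|y-y_*|\le Rh,\ \langle\nabla\Lambda,y-y_*\rangle\ge\kappa h\}.$$

**Lemma 13 (Spike Rates).** *The following hold uniformly in the starting state.*

*(a) Start with $|x|\le C_0\sigma$. Except with negligible probability, $|x_t|\le h^2$ up to and including the first time $y_t\notin\mathcal I$, over any horizon $C/\varepsilon$.*

*(b) Let $h^2\le\varrho\le\sqrt h$. The expected time until $|x_t|\ge\varrho$ or $y_t\notin\mathcal O$ is $\varepsilon^{-1}$ times a negligible quantity.*

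*Proof.* Use Lemma 9 with tolerance $\kappa/(2R)$. Then Lemma 11(a) applies on $\mathcal I$ and Lemma 11(b) applies on $\mathcal O$. Part (a) follows from (22).

For (b), call it a success if $|x_t|\ge\varrho$ or $y_t\notin\mathcal O$. Until success, (2) and Lemma 7(a) give two facts.

- If $|x_t|\ge C_1\sigma$ for a large constant $C_1$, some word of fixed length doubles $|x_t|$. This has probability at least $c$.
- If $|x_t|<C_1\sigma$, the level $C_1\sigma$ is reached in a bounded number of steps with probability at least $c$. To see this, choose a batch and signs with $|n_t|\ge c$, and compare with the opposite signs. The two outcomes differ by $2\eta\sigma n_t+o(\sigma)$. Continue both with the same signs and a word that expands their difference beyond $3C_1\sigma$. The nonlinear errors are $o(\sigma)$, so one endpoint has norm at least $C_1\sigma$.

Now consider a trial with three stages, skipping any whose goal is already met. The first raises $|x_t|$ to $\sigma h^{-5}$. By the two facts, it takes $O(\log1/h)$ steps and has probability at least $h^C$.

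The second stage runs until $|x_t|$ leaves $(\sigma h^{-4},h^2)$, until $y_t$ leaves $\mathcal O$, or for $M=\lceil\log^2\varepsilon\rceil$ steps. By Lemma 11(b), $(1+ch)^{-m}Y_{t+m}$ is a submartingale during this stage. Optional stopping gives

$$c(\sigma h^{-5})^q\le C(\sigma h^{-4})^q+C(1+ch)^{-M}+C\Pr(\text{reach }h^2\text{ or leave }\mathcal O).$$

The last probability is thus at least $c\sigma^q$.

The third stage doubles $|x_t|$ from $h^2$ up to $\varrho$, with probability at least $h^C$. A trial takes $O(\log^2\varepsilon)$ steps and succeeds with probability at least $c\sigma^qh^C$. Repeating trials and using $\sigma^{-q}=\sigma^{c_1h}/\varepsilon$ proves (b). ∎

### D.2 The Sum over Spikes

Let $\varrho=\delta\sqrt h$, where $\delta\in[h,1]$ is chosen below. Put $t^\circ=\lfloor(\tau_*-h)/\varepsilon\rfloor$ and $t_0=0$. For $j\ge1$, let

$$s_j=\min\{t\ge t_{j-1}:|x_t|\ge\varrho\},\qquad t_j=\min\{t>s_j:|x_t|\le C_0\sigma\}.$$

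*Spike $j$* is $[s_j,t_j)$, and *quiet phase $j$* is $[t_j,s_{j+1})$. We abort the construction at the first time $t_\dagger$ at which one of the following occurs:

1. during or at the end of a quiet phase, $|D_t|>\sqrt h$ or $\varepsilon t>\tau_*+\sqrt h$;
2. a spike starts at or before $t^\circ$;
3. a spike leaves $\mathcal U$ or lasts more than $\log^2\varepsilon$ steps.

By Lemma 12, the probability that $t_\dagger\le t^\circ$ tends to zero.

If $s_j<t_\dagger$, then $|y_{s_j}-y_*|\le C\sqrt h$, and $v_j=x_{s_j}/\varrho$ satisfies $1\le|v_j|\le C$. In that case define

$$U_j=\sum_{s_j\le t<t_j\wedge t_\dagger}\big(h^{-1/2}\zeta_t,\ \ h^{-1}\Gamma_{B_t}(y_*)[x_t],\ \ h^{-1}L(\theta_t)\big).$$

For the remaining $j$, let $v_j$ be a fixed unit vector and $U_j$ an independent copy of $\Xi(\delta v_j)$. Let $\mathcal H_j$ be the information available at the start of spike $j$, including $v_j$.

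**Lemma 14 (Coupling of One Spike).** *Fix $\delta$, and build $\Xi(\delta v_j)$ from the batches used from time $s_j$ on. Uniformly over starting states with $s_j<t_\dagger$, the probability that spike $j$ is aborted tends to zero, and $U_j-\Xi(\delta v_j)\to0$ in probability.*

*Proof.* By (21),

$$\mathbb E\big[|x_{s_j+m}|\,\mathbf 1\{s_j+m<t_j\wedge t_\dagger\}\,\big|\,\mathcal H_j\big]\le C(1-c)^m\varrho.\tag{23}$$

During the spike $|x_t|>\sigma$, so it lasts more than $m$ steps with probability at most $C(1-c)^m/\sigma$. Each of its steps moves $\theta_t$ by at most $C|x_t|$, so its expected path length is $O(\varrho)$. Hence the probability of an abort tends to zero.

For fixed $M$, equation (2) gives $x_{s_j+m}/\varrho-\Pi_mv_j\to0$ uniformly for $m\le M$. The spike does not end within these steps, since the $A_B$ are invertible. By (4), the first $M$ terms of $U_j$ and $\Xi(\delta v_j)$ agree in the limit.

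The remaining terms of $U_j$ sum to at most $C(\Sigma+\Sigma^2)$ in norm, where $\Sigma$ is the sum of $|x_t|/\varrho$ over the rest of the spike. By (23), $\mathbb E\Sigma\le C(1-c)^M$. The same bound holds for the linear spike. Let $M\to\infty$. ∎

By a diagonal argument, choose $\delta=\delta(\varepsilon)\to0$, with $\delta\ge h$, so slowly that on $\{s_j<t_\dagger\}$,

$$\Pr\big(\text{spike }j\text{ is aborted, or }|U_j-\Xi(\delta v_j)|>\delta^2\ \big|\ \mathcal H_j\big)\le\delta^2.\tag{24}$$

Since $p<2$, equations (5) and (24) give, for every $j$,

$$\mathbb E[e^{i\langle\omega,U_j\rangle}\mid\mathcal H_j]=\exp\big(-\delta^pV_p(v_j)(\psi(\omega)+o(1))\big),\tag{25}$$

with an error that is uniform in $j$ and in the past. Define the clock by

$$\ell_j=\delta^p\sum_{i\le j}V_p(v_i),\qquad j(\ell)=\min\{j:\ell_j>\ell\},\qquad t(\ell)=t_{j(\ell)}\wedge t_\dagger.$$

Its increments lie between $c\delta^p$ and $C\delta^p$.

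We claim that

$$\Big(\sum_{j\le j(\ell)}U_j\Big)_{\ell\ge0}\Longrightarrow(N,Z,Q)\quad\text{in }J_1.\tag{26}$$

Divide each $e^{i\langle\omega,U_j\rangle}$ by its conditional mean (25). Over a bounded clock interval, the products of these ratios form a bounded martingale. By optional stopping, the increment of the sum over a clock interval of length $\ell$ has conditional characteristic function $e^{-\ell\psi(\omega)}+o(1)$. This holds uniformly for bounded $\ell$, even when the interval starts at a stopping time. Also $U_1\to0$ in probability, by (25).

The finite-dimensional distributions therefore converge. Moreover, increments over intervals of vanishing length that start at bounded stopping times tend to zero in probability. These two properties imply $J_1$ convergence by Aldous's criterion (Kallenberg, 2002, Theorems 16.10 and 16.11). This proves (26).

### D.3 The Quiet Phases

Fix a clock horizon. It is covered by $K=\lceil C\delta^{-p}\rceil$ spikes. By (24), an abort during one of these spikes has probability at most $K\delta^2\to0$.

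Apply optional stopping to (20) on each of the quiet phases $0,\dots,K$, restricted to $[t^\circ,t_\dagger)$. At the end of a phase, $V_2\le C\varrho^2$, and the phases have total length at most $C/\varepsilon$. Therefore

$$\mathbb E\sum_{\text{quiet }t\in[t^\circ,t_\dagger)}|x_t|^2\le CK\varrho^2+C\sigma^2/\varepsilon=O(\delta^{2-p}h)+o(h)=o(h).$$

Lemma 12 covers the times before $t^\circ$. So the quiet phases contribute $o_P(h)$ to the cumulative loss. Their noise sum is a martingale with predictable variation at most $C\sum(|x_t|^2+\sigma^2)=o_P(h)$, so its maximum is $o_P(\sqrt h)$.

By (26) and $L(\theta_t)\asymp|x_t|^2$, the spikes contribute $O_P(h)$ to $\sum|x_t|^2$. Up to time $s_{K+1}\wedge t_\dagger$, it follows that $\max|x_t|=O_P(\sqrt h)$, and (19) gives

$$\max|D_t|=O_P(h).\tag{27}$$

From $t^\circ$ on there are at most $C\sqrt h/\varepsilon$ steps, and $y_t-y_*=o_P(1)$ uniformly over them. Summing (18) gives

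$$D_t/h=\sum_{i\le j}U_i^Z+o_P(1),\tag{28}$$

where $U_i^Z$ is the second component of $U_i$. This holds uniformly over $j\le K$ and times $t\le t_\dagger$ in quiet phase $j$, including its endpoint.

### D.4 Timing of the Spikes

Put

$$T_t=\frac{\varepsilon t-\tau_*}h,\qquad X^{(j)}=-\Big\langle\nabla\Lambda,\sum_{i\le j}U_i^Z\Big\rangle,\qquad\bar X^{(j)}=\max_{0\le i\le j}X^{(i)}.$$

**Lemma 15.** *With probability tending to one, $s_{K+1}<t_\dagger$. Moreover, $\max_{0\le j\le K}|\alpha T_{s_{j+1}}-\bar X^{(j)}|\to0$ in probability.*

*Proof.* Fix $\kappa>0$. By (26) and (27), we can choose $R_0$ so that, outside an event of arbitrarily small probability, $|D_t|\le R_0h$ and $\bar X^{(K)}+4\kappa\le\alpha R_0$. Call a time $t\in[t^\circ,s_{K+1}\wedge t_\dagger]$ *in range* if $T_t\le R_0$. At such times, $|y_t-y_*|\le Rh$ for a fixed $R$. By (28), with probability tending to one, all in-range times of quiet phase $j$ satisfy

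$$\big|h^{-1}\langle\nabla\Lambda,y_t-y_*\rangle-(\alpha T_t-X^{(j)})\big|\le\kappa.\tag{29}$$

*Upper bound.* In quiet phase $j$, consider the first time $t\ge t^\circ$ with $\alpha T_t\ge X^{(j)}+2\kappa$. This is a stopping time. By (29), $y_t\in\mathcal O$ from then on, for as long as the phase lasts and stays in range. Apply Lemma 13(b) to each of the $K+1\le Ch^{-2}$ phases. The total number of such steps is $o_P(h/\varepsilon)$. The spikes themselves take at most $CK\log^2\varepsilon=o(h/\varepsilon)$ steps.

Every in-range time before $s_{j+1}\wedge t_\dagger$ with $\alpha T_t\ge\bar X^{(j)}+2\kappa$ is of one of these two kinds. Hence

$$\alpha T_{s_{j+1}\wedge t_\dagger}\le\bar X^{(j)}+3\kappa<\alpha R_0.$$

All the times under consideration are therefore in range. Together with (27), this rules out the remaining type of abort.

*Lower bound.* For $j\ge1$, quiet phase $j$ starts with $|x|\le C_0\sigma$. By Lemma 13(a) and a union bound, $|x_t|\le h^2<\varrho$ until $y_t\notin\mathcal I$. By (29), being outside $\mathcal I$ requires $\alpha T_t>X^{(j)}-2\kappa$. So $\alpha T_{s_{j+1}}\ge X^{(j)}-2\kappa$. Lemma 12 gives the same bound for $j=0$. Since $T_{s_{j+1}}$ increases with $j$, we may replace $X^{(j)}$ by $\bar X^{(j)}$. Finally, $\kappa$ was arbitrary. ∎

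*Proof of Theorem 4.* By Lemma 15, with probability tending to one there is no abort within a given clock horizon. At the end of a spike, $\theta_t=y_t+O(\sigma)$. By Section D.3, the process in the theorem differs from the sum in (26) by $o_P(1)$, uniformly on that horizon. This proves the first claim.

Spike durations vanish on the scale $h/\varepsilon$, so Lemma 15 gives $\alpha T_{t(\ell)}=\bar X^{(j(\ell)-1)}+o_P(1)$. A Lévy process almost surely has no jump at a fixed $\ell$. Thus (7) follows from (26). ∎

## Appendix E. Proofs of the Gap Law and Proposition 6

We use the following classical facts (Bertoin, 1996, Lemma VIII.1 and Chapter III). Let $X$ be strictly stable with index $p/2<1$, and suppose that $\rho=\Pr(X_1>0)>0$. Its ladder height process is a stable subordinator of index $\gamma=\rho p/2$. For each $a>0$, the first-passage time $\ell_a$ above $a$ is almost surely finite, and

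$$\sup_{\ell<\ell_a}X_\ell<a<X_{\ell_a}.\tag{30}$$

The relative overshoot $(X_{\ell_a}-a)/a$ has density (8).

*Proof of Theorem 5.* Choose a clock horizon that exceeds $\ell(T)$ with probability close to one. Let $j$ be the first index with $X^{(j)}>\alpha T$. At paths satisfying (30), both the value at first passage and the preceding supremum are continuous in the $J_1$ topology. By (26), $\sum_{i\le j}U_i$ converges in law to $(N,Z,Q)_{\ell(T)}$. Moreover, for small $\kappa$ and with probability close to one,

$$\bar X^{(j-1)}+4\kappa<\alpha T<X^{(j)}-4\kappa.$$

By Lemma 15, the time $t$ then lies in quiet phase $j$. The lower-bound argument in that lemma also gives $|x_t|\le h^2$. Section D.3 and the expansion $\theta^\dagger(\varepsilon t)=y_*+hTw+o(h)$ now give the first claim. The same argument applies to finitely many $T$ at once.

By Lemma 2, $-\Lambda(y_t)/h\Rightarrow X_{\ell(T)}-\alpha T$, which gives (8). ∎

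*Proof of Proposition 6.* Scale invariance makes $\mathcal M$ a cone, so $\theta^\dagger(\tau)=e^{-\tau}\theta_0$ and Assumption 1 holds along the ray. Choose the frame to be constant on rays. Then $H_B(\theta^\dagger(\tau))=e^{2\tau}H_B(\theta_0)$. Irreducibility and simplicity of the top eigenvalues hold for every $\tau$.

*Reaching the edge.* Identity (11) uses only irreducibility, and its constant is locally uniform in $\tau$. So $\Lambda$ is continuous along the ray. It is negative at $\tau=0$, since $\Lambda_p/p\le\Lambda_2/2$. Jensen's inequality gives $\Lambda\ge p\log\|I-\eta H\|$, which is positive for large $\tau$. This proves Assumption 2.

*Non-degeneracy.* The third condition of Assumption 3 fails for only finitely many $\tau$. The top eigenvalues of the $H_B$ are positive and not all equal, so the $A_B$ are never all isometries. By Lemma 7(c), a given $\tau$ is a zero of $\Lambda_p$ for at most one $p\in(1,2)$. Hence Assumption 3 holds for all but finitely many $p$.

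*Progressive sharpening.* Along the ray, $A_B'[w]=2(A_B-I)$. By convexity of $V_p$, the function in (13) satisfies

$$\phi_w(v)=2\,\mathbb E\langle\nabla V_p(A_Bv),A_Bv-v\rangle\ge2\,\mathbb E[V_p(A_Bv)-V_p(v)]=0.$$

The inequality is strict at $v=u$. Indeed, for $A_B=A_\circ$ it compares $p\lambda^{p-1}(\lambda+1)V_p(u)$ with $(\lambda^p-1)V_p(u)$. Lemma 8(b) gives $\alpha=\nu(\phi_w)>0$.

*The radial force.* The Hessian $\nabla^2L_B$ is homogeneous of degree $-2$, so $\nabla^3L_B(y)[y,\cdot,\cdot]=-2\nabla^2L_B(y)$. Therefore

$$\langle y_*,\Gamma_B[x]\rangle=\eta\,x^\top H_Bx\ge0,$$

and $\langle y_*,Z\rangle$ is a subordinator. As in Appendix C, $\Pi_mRv$ leaves the unit ball with probability at least $cR^p$. Since $H\succ0$, the next term of $\langle y_*,\Xi^Z\rangle$ then exceeds $c$ with probability at least $c$. So this subordinator is nonzero, which proves part 1.

*The sharpness.* On $\mathcal M$, both $\Lambda$ and $S$ are determined by the Gram matrix of the gradients. Under the hypothesis of part 2, they depend only on $|y|$. Hence $\nabla\Lambda=-\alpha y_*/|y_*|^2$, the process $X$ is a nonzero stable subordinator, and $\rho=1$. Also $S(y)=S(y_*)|y_*|^2/|y|^2$ on $\mathcal M$. Since $S$ is locally Lipschitz and $|x_t|\le h^2$ with probability tending to one,

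$$\frac{S(y_*)-S(\theta_t)}{2S(y_*)}=\frac{\langle y_*,y_t-y_*\rangle}{|y_*|^2}+o_P(h)=-\frac{\Lambda(y_t)}\alpha+o_P(h).$$

Theorem 5 completes the proof. ∎
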